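# Normal $\omega(\cdot)$-Regularity, Metric Subregularity and the Geometry of the Range Space

Claude

*Autonomous unpublished manuscript*

**Abstract**
Let $\mu$ be a concave modulus of continuity with $\mu(t)/t\to+\infty$ as $t\downarrow0$, and let $\omega(t):=t\mu(t)$. A metrically subregular inverse image of a closed convex subset of a Banach space $Y$ under a $C^{1,\mu}$ mapping on $\mathbb R^n$ is locally normally $O(\omega)$-regular. For $n\ge2$, we prove that all closed normally $O(\omega)$-regular sets arise locally in this way if and only if $Y$ is not an Asplund space. All closed normally $o(\omega)$-regular sets do so if and only if $Y$ is not superreflexive. For Hölder moduli and infinite dimensional $Y$, we determine the critical power of the logarithm which is lost.

**Keywords** Normal regularity · Metric subregularity · Amenability · Asplund space · Superreflexivity · Martingale type

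**Mathematics Subject Classification** 49J52 · 49J53 · 46B20 · 46B22

## 1 Introduction

Let $F:\mathbb R^n\to Y$ be a $C^1$ mapping into a Banach space, let $K\subset Y$ be closed and convex, and let $\overline x\in S:=F^{-1}(K)$. In 1976, S.M. Robinson [17] derived from his constraint qualification the existence of a real $\kappa>0$ such that
$$d(x,S)\le\kappa\,d\big(F(x),K\big)\quad\text{for all }x\text{ near }\overline x.\tag{1.1}$$
Sets described in this way are called amenable under Robinson's condition [19]. They are called subamenable when only the metric subregularity inequality (1.1) is required [8, 13].

Nonconvex sets can also be described without any representation. Following S. Adly, F. Nacry and L. Thibault [1], a set $S$ is normally $\omega(\cdot)$-regular when
$$\langle\zeta,x'-x\rangle\le\|\zeta\|\,\omega(\|x'-x\|)$$
for all $x,x'\in S$ and all normals $\zeta$ to $S$ at $x$. This scale contains the prox-regular sets and quantifies subsmoothness [3]. We refer to [11] for a recent comparison of amenability with intrinsic properties.

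In 2024, F. Nacry, V.A.T. Nguyen and J. Venel [14, Proposition 3.3] showed that (1.1) suffices to transfer normal regularity to an inverse image when $DF$ is Lipschitz continuous. For convex $K$, their argument applies to any modulus of continuity $\mu$ of $DF$. It shows that $S$ is locally normally $C\omega(\cdot)$-regular with $\omega(t):=t\mu(t)$.

It is natural to ask whether this preservation theorem produces *all* normally $\omega(\cdot)$-regular sets. For $\omega(t)=t^2$ it does, with $F(x)=(x,\|x\|^2)$. This is the set version of the decomposition of weakly convex functions by R.T. Rockafellar [18] and J.-P. Vial [23]. For other moduli, the closest results known to us write a function as a supremum of smooth functions (J.E. Spingarn [20], A. Daniilidis and J. Malick [5], J. Duda and L. Zajíček [6]). This amounts to taking for $Y$ a large space of functions with the supremum norm. Much of variational analysis, in contrast, takes place in Hilbert, reflexive or Asplund spaces.

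In the present paper we determine the spaces $Y$ for which the converse holds. Let $n\ge2$ and let $\mu$ be a concave modulus with $\mu(t)/t\to+\infty$ as $t\downarrow0$. Call a local representation $S=F^{-1}(K)$, with (1.1) and with $F$ of class $C^{1,\mu}$, a *convex model* of $S$ in $Y$. Our main result, Theorem 5.2, states the following for closed subsets of $\mathbb R^n$.

- Every normally $O(\omega)$-regular set has convex models in $Y$ if and only if $Y$ is **not an Asplund space**.
- Every normally $o(\omega)$-regular set has convex models in $Y$ if and only if $Y$ is **not superreflexive**.
- Let $\mu(t)=t^\alpha$ with $0<\alpha<1$, let $\gamma>0$ and let $Y$ be infinite dimensional. Every normally $O(t^{1+\alpha}|\log t|^{-\gamma})$-regular set has convex models in $Y$ if $\gamma>1-\theta(Y)$, and this fails if $\gamma<1-\theta(Y)$.

Here $\theta(Y)\in[1/2,1]$ is the growth exponent of $Y$-valued martingales with bounded increments. Thus $\ell^1$ gives an exact converse, $c_0$ requires an arbitrarily small loss in the modulus, and the critical loss for $\ell^2$ is $|\log t|^{1/2}$. In each positive case, one mapping $F$ serves for all sets with a given modulus. In each negative case, one explicit subset of the plane defeats all the spaces concerned. These planar sets therefore test the Asplund property and superreflexivity, much as binary trees test superreflexivity in J. Bourgain's theorem [4].

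The proofs use theorems of C. Stegall [21], R.C. James [9] and G. Pisier [15]. For the third assertion we also adapt ideas of N. Littlestone [12] and of A. Rakhlin, K. Sridharan and A. Tewari [16] from sequential prediction.

The paper is organized as follows. Section 2 collects background material. In Sect. 3, we extract certain trees of vectors and functionals from the geometry of $Y$. Section 4 turns these trees into convex models. Section 5 constructs the test sets and completes the characterizations.

## 2 Notation and Preliminaries

Banach spaces are real and nonzero, and $\mathbb R^n$ carries its Euclidean norm. We write $\mathbb B_Y$ for the closed unit ball of $Y$, $Y^\star$ for its dual and $B(x,r)$ for an open ball. The letter $C$ denotes a positive constant which may change from line to line. For a differentiable mapping $F$, we set
$$R_F(x,x'):=F(x')-F(x)-DF(x)(x'-x).$$

**In the whole paper**, $\mu:\mathbb R_+\to\mathbb R_+$ is continuous, concave and nondecreasing, with
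$$\mu(0)=0\quad\text{and}\quad\lim_{t\downarrow0}\mu(t)/t=+\infty,\tag{2.1}$$
and $\omega(t):=t\mu(t)$. A differentiable mapping $F$ is *of class $C^{1,\mu}$* if locally $\|DF(x)-DF(x')\|\le C\mu(\|x-x'\|)$. In that case, locally $\|R_F(x,x')\|\le C\omega(\|x-x'\|)$.

### 2.1 Normally $\omega(\cdot)$-regular Sets

We denote by $N^F(S;x)$ the Fréchet normal cone (see, e.g., [19, 22]).

**Definition 2.1** Let $\rho$ be a nonnegative function defined near $0$ in $\mathbb R_+$, with $\rho(0)=0$. A closed set $S\subset\mathbb R^n$ is *normally $O(\rho)$-regular* at $\overline x\in S$ if there are a neighborhood $V$ of $\overline x$ and a constant $C$ such that
$$\langle\zeta,x'-x\rangle\le C\|\zeta\|\,\rho(\|x'-x\|)\quad\text{for all }x,x'\in S\cap V,\ \zeta\in N^F(S;x).$$
It is *normally $o(\omega)$-regular* at $\overline x$ if this holds for some $\rho$ with $\rho(t)/\omega(t)\to0$ as $t\downarrow0$.

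We will always have $\rho=O(\omega)$. Passing to the limit in the inequality then shows that limiting normals near $\overline x$ are Fréchet normals. So the Fréchet, limiting and Clarke normal cones coincide there, and the choice of cone does not matter.

We need a discretization of $\mu$ which is familiar in interpolation theory (see, e.g., [10]). Put $r_0:=1$. Given $r_k$, let $r_{k+1}$ be the largest power of $1/2$ below $r_k$ such that, with $\mu_k:=\mu(r_k)$,
$$\mu_{k+1}\le\frac{\mu_k}{2}\quad\text{and}\quad\frac{\mu_{k+1}}{r_{k+1}}\ge2\,\frac{\mu_k}{r_k}.\tag{2.2}$$
It exists by (2.1). If $\mu(t)=t^\alpha$, the sequence $(r_k)$ is geometric. Set
$$\omega_k(t):=\mu_k\,t\min(1,t/r_k).$$

**Lemma 2.1** *One has $\sum_k\omega_k\le4\omega$ on $\mathbb R_+$, and $\omega\le4(\omega_k+\omega_{k+1})$ on $[r_{k+1},r_k]$.*

**Proof** The function $\mu(t)/t$ is nonincreasing. By (2.2), the terms with $r_k\le t$ add up to at most $2\omega(t)$, and so do those with $r_k>t$.

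Let $t\in[r_{k+1},r_k]$. One of the inequalities (2.2) fails with $2r_{k+1}$ in place of $r_{k+1}$. If it is the first, then $\mu_{k+1}\ge\mu(2r_{k+1})/2>\mu_k/4\ge\mu(t)/4$. If it is the second, then $\mu(t)/t\le\mu(2r_{k+1})/r_{k+1}<4\mu_k/r_k$. □

### 2.2 Metric Subregularity and Convex Models

**Definition 2.2** A closed set $S\subset\mathbb R^n$ has a *convex model in $Y$* at $\overline x\in S$ if there exist an open neighborhood $U$ of $\overline x$, a mapping $F:U\to Y$ of class $C^{1,\mu}$, a closed convex set $K\subset Y$ and a real $\kappa>0$ such that
$$F(S\cap U)\subset K\quad\text{and}\quad d(x,S)\le\kappa\,d\big(F(x),K\big)\ \text{ for all }x\in U.$$

In this case $S\cap U=F^{-1}(K)$, and the multimapping $-F(\cdot)+K$ is metrically subregular at $\overline x$ for $0$. The next proposition is the argument of [14, Proposition 3.3] in our setting.

**Proposition 2.1** *Given such a model, for every $x\in S\cap U$ and $\zeta\in N^F(S;x)$ there is $\nu\in Y^\star$ with*
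$$\|\nu\|\le\kappa\|\zeta\|,\qquad DF(x)^\star\nu=\zeta,\qquad\langle\nu,y-F(x)\rangle\le0\ \text{ for all }y\in K.$$
*In particular, $S$ is normally $O(\omega)$-regular at $\overline x$.*

**Proof** We may assume $\|\zeta\|=1$, so that $\zeta$ is a Fréchet subgradient of $d(\cdot,S)$ at $x$. It is then a Fréchet subgradient at $x$ of the larger function $\kappa\,d(F(\cdot),K)$, which also vanishes at $x$. The Clarke chain rule gives $\nu$. For $x'\in S\cap U$, we obtain $\langle\zeta,x'-x\rangle\le-\langle\nu,R_F(x,x')\rangle$. □

### 2.3 Asplund Spaces, Superreflexivity and Martingales

A Banach space is Asplund exactly when all its separable subspaces have separable duals (see, e.g., [7]). A closed subspace of finite codimension in $Y$ is Asplund (resp. superreflexive) if and only if $Y$ is.

For a finite word $w$ in the letters $0,1$ and for $\xi\in\{0,1\}^{\mathbb N}$, put $h_w(\xi):=1$ if $\xi$ begins with $w$, and $h_w(\xi):=0$ otherwise. Let also
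$$\tau_N(Y):=\sup\,\mathbb E\|d_1+\dots+d_N\|,\qquad\theta(Y):=\limsup_{N\to\infty}\frac{\log\tau_N(Y)}{\log N},$$
where the supremum runs over martingale difference sequences with values in $\mathbb B_Y$, defined on finite probability spaces. The sequence $(\tau_N(Y))$ is nondecreasing, $\tau_1(Y)=1$ and $\theta(Y)\in[1/2,1]$. For a Hilbert space, $\theta(Y)=1/2$.

We use four classical results.

**Theorem 2.1** *Let $Y$ be a Banach space.*

*(a) (Stegall [21]) If $Y$ is not Asplund, there are $x_w\in2\mathbb B_Y$ and $x^\star_\xi\in\mathbb B_{Y^\star}$ such that $\sum_w\sup_\xi|\langle x_\xi^\star,x_w\rangle-h_w(\xi)|\le1/4$.*

*(b) (James [9]) If $Y$ is not superreflexive, then for every $m$ there are $z_1,\dots,z_m\in\mathbb B_Y$ and $z_1^\star,\dots,z_m^\star\in2\mathbb B_{Y^\star}$ with $\langle z_i^\star,z_j\rangle=1$ for $i\le j$ and $\langle z_i^\star,z_j\rangle=0$ for $i>j$.*

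*(c) (Pisier [15]) If $Y$ is superreflexive, then $\theta(Y)<1$.*

*(d) (Dvoretzky, see [7]) If $\dim Y=\infty$, then for every $m$ there are $z_1,\dots,z_m\in\mathbb B_Y$ with $\|\sum c_kz_k\|\ge\frac12(\sum c_k^2)^{1/2}$ for all reals $c_k$.*

The next lemma is a variant of Pisier's submultiplicativity argument. Its point is that the constant does not depend on the subspace.

**Lemma 2.2** *Let $Z\neq\{0\}$ be a closed subspace of finite codimension in $Y$. Then $\theta(Z)=\theta(Y)$, and $9\tau_N(Z)\ge N^{\theta(Y)}$ for all $N\ge1$.*

**Proof** A projection onto $Z$ gives $\tau_N(Z)\le\tau_N(Y)\le C_Z(\tau_N(Z)+\sqrt N)$, hence $\theta(Z)=\theta(Y)$. Write $\tau_N:=\tau_N(Z)$. We claim that $\tau_{NM}\le9\tau_N\tau_M$.

Let $(X_k)$ be a martingale with $X_0=0$ and increments in $\mathbb B_Z$, constant after time $NM$. Put $T_0:=0$. Let $T_{j+1}$ be the first $k>T_j$ such that $\|X_k-X_{T_j}\|\ge2\tau_N$ or $k=T_j+N$. The martingale $(X_{T_j})_j$ has increments of norm at most $3\tau_N$. By Markov's inequality, $T_{j+1}-T_j=N$ with conditional probability at least $1/2$.

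Let $J$ be the first $j$ with $T_j\ge NM$. At most $M$ of the first $J$ time intervals have length $N$, so $\mathbb EJ\le2M$. Cutting $(X_{T_j})_j$ into groups of $M$ steps, we get
$$\mathbb E\|X_{NM}\|\le3\tau_N\tau_M\sum_{i\ge0}\mathbb P(J>iM)\le9\tau_N\tau_M.$$
This proves the claim. Thus $9\tau_{N^m}\le(9\tau_N)^m$ for all $m$. By monotonicity, $\theta(Z)\le\log(9\tau_N)/\log N$ for $N\ge2$. □

**Remark 2.1** The same stopping times give $\mathbb P(\|X_N\|>3j\tau_N)\le2^{-j}$. Hence $\theta(Y)$ is unchanged if second moments are used in its definition. By [15], $1/\theta(Y)$ is then the supremum of those $p\in[1,2]$ for which $Y$ has an equivalent norm with modulus of smoothness $O(t^p)$. For instance, $\theta(\ell^p)=1/\min(p,2)$ for $1\le p<\infty$. This identification is not used in the proofs. ■

## 3 Trees of Vectors and Functionals

**Definition 3.1** Let $I\subset\mathbb N$ be a set of *levels*, and let $(M_k)_{k\in I}$ be positive integers, called *widths*. A *branch* is a family $\sigma=(\sigma_k)_{k\in I}$ with $\sigma_k\in\{0,\dots,M_k\}$. A *$(\Lambda,\eta)$-tree over $I$* in $Y$ assigns to each branch a functional $\nu_\sigma\in\Lambda\mathbb B_{Y^\star}$ and vectors $y_{k,j}(\sigma)\in\mathbb B_Y$, for $k\in I$ and $0\le j<M_k$, such that:

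(i) $y_{k,j}(\sigma)$ depends on $\sigma$ only through $(\sigma_l)_{l<k}$;

(ii) $\big|\langle\nu_\sigma,y_{k,j}(\sigma)\rangle-\mathbf 1_{\{j\ge\sigma_k\}}\big|\le\eta$.

The tree is *binary* if all widths equal $1$. Several trees are *independent* if the functionals of each one vanish on the vectors of the others.

**Proposition 3.1** *For any choice of widths, the following hold.*

*(a) If $Y$ is not Asplund, it contains any finite number of independent $(4,0)$-trees over prescribed sets of levels, finite or not.*

*(b) If $Y$ is not superreflexive, it contains a $(2,0)$-tree over any finite set of levels.*

**Proof** (a) We first remove the errors in Theorem 2.1(a). Let $g=\sum c_wh_w$ be a finite sum over words ending with $1$. Then $c_{v1}=g(v100\dots)-g(v000\dots)$, so $|c_w|\le2\|g\|_\infty$. Consequently
$$\|g\|_\infty\le\Big\|\sum c_wx_w\Big\|+\tfrac12\|g\|_\infty.$$
By the Hahn–Banach theorem, for each $\xi$ there is $u^\star_\xi\in2\mathbb B_{Y^\star}$ with $\langle u_\xi^\star,x_w\rangle=h_w(\xi)$ for all $w$ ending with $1$.

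Fix a root word. Given a branch $\sigma$, attach the root to the first level. If the word $w_k$ is attached to level $k$, attach $w_k1^{M_k-\sigma_k}0$ to the next level. This process defines a sequence $\xi$, completed with zeros if $I$ is finite. Set
$$\nu_\sigma:=2u_\xi^\star\quad\text{and}\quad y_{k,j}(\sigma):=\tfrac12x_{w_k1^{M_k-j}}.$$
The sequence $\xi$ begins with $w_k1^{M_k-j}$ exactly when $j\ge\sigma_k$, so we have a $(4,0)$-tree. Distinct roots of the same length give independent trees.

(b) Order the branches lexicographically and use them to index the vectors and functionals of Theorem 2.1(b). Put $\nu_\sigma:=z_\sigma^\star$ and $y_{k,j}(\sigma):=z_{\sigma'}$, where $\sigma'$ is the last branch which agrees with $\sigma$ below level $k$ and satisfies $\sigma'_k=j$. Then $\sigma\le\sigma'$ exactly when $\sigma_k\le j$. □

In a superreflexive space, $\Lambda$ has to grow with the number of levels. In the proof below, Step 2 is Littlestone's mistake bound argument [12] and Step 3 is the sequential chaining of [16].

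**Proposition 3.2** *Let $Y$ be infinite dimensional, $\gamma>1-\theta(Y)$ and $\eta\in\,]0,1/4]$. There is $N_0$ such that, for all $N\ge N_0$, every closed subspace of finite codimension in $Y$ contains a binary $(9N^\gamma,\eta)$-tree over any set of at most $N$ levels.*

**Proof** Write $\theta:=\theta(Y)$. If $\theta=1$, apply Theorem 2.1(c) and Proposition 3.1(b). If $\theta=1/2$, use one vector of Theorem 2.1(d) for each level. Any values in $\{0,1\}$ on these vectors are taken by a functional of norm at most $2\sqrt N$. We now assume $1/2<\theta<1$.

In the given subspace, choose a unit vector $e$ and a unit functional $e^\star$ with $\langle e^\star,e\rangle=1$, and let $Z$ be the kernel of $e^\star$. No constant below depends on $Z$.

*Step 1: a notion of depth.* Let $\delta\in\,]0,1]$. For $V\subset\mathbb B_{Z^\star}$, $y\in\mathbb B_Z$ and $a\in\mathbb R$, put
$$V(y,a):=\{\nu\in V:|\langle\nu,y\rangle-a|\le\eta\delta\}.$$
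We say that $V$ has depth at least $0$ if it is nonempty. It has depth at least $d+1$ if there are $y\in\mathbb B_Z$ and reals $a,b$ with $b-a\ge\delta$ such that $V(y,a)$ and $V(y,b)$ both have depth at least $d$. Let $D_\delta$ be the depth of $\mathbb B_{Z^\star}$.

If $D_\delta\ge d$, the definition yields a triple $(y,a,b)$ at each node of a dyadic tree of height $d$, and a functional $\nu$ at each leaf. Note that $|a|\le2$. Extend each $\nu$ by $\langle\nu,e\rangle:=0$, so that its norm is at most $2$. The vectors $\frac{\delta}{3(b-a)}(y-ae)$ and the functionals $\frac3\delta(\nu+e^\star)$ form a binary $(9/\delta,\eta)$-tree with $d$ levels. It therefore suffices to find $\delta\ge N^{-\gamma}$ with $D_\delta\ge N$.

We also need an upper bound on $D_\delta$. Descend the dyadic tree with independent random signs $\varepsilon_k$, choosing $b$ for $+1$ and $a$ for $-1$. The final functional satisfies $\varepsilon_k\big(\langle\nu,y_k\rangle-\frac{a_k+b_k}2\big)\ge\delta/4$ for all $k$. Summing and taking expectations gives $d\delta/4\le\tau_d(Y)$. So $D_\delta$ is finite, and for each $\theta'\in\,]\theta,1[$,
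$$\delta\sqrt{D_\delta}\le C\,D_\delta^{\,\theta'-1/2}.\tag{3.1}$$

*Step 2: predictions.* Let $y_1,\dots,y_m\in\mathbb B_Z$ and $\nu\in\mathbb B_{Z^\star}$. We define reals $p_k$ with $|\langle\nu,y_k\rangle-p_k|\le2\delta$, while updating a set $V$ which contains $\nu$. Start with $V:=\mathbb B_{Z^\star}$.

At time $k$, consider the values $a$ of the grid $\eta\delta\mathbb Z\cap[-2,2]$ for which $V(y_k,a)$ is nonempty and has the same depth as $V$. Any two of them differ by less than $\delta$. Let $p_k$ be the least one, or $0$ if there is none. If $|\langle\nu,y_k\rangle-p_k|>2\delta$, make a *correction*: replace $p_k$ by a grid value $a$ nearest to $\langle\nu,y_k\rangle$, and replace $V$ by $V(y_k,a)$.

Each correction lowers the depth of $V$, so there are at most $D_\delta$ corrections. The number of possible lists of their times and values is thus at most $(6m/(\eta\delta))^{D_\delta}$. Once a list is fixed, the procedure can be run without knowing $\nu$, and $p_k$ is a function of $y_1,\dots,y_k$.

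*Step 3: chaining.* We first check that
$$\tau_m(Z)\le2\sup\mathbb E\Big\|\sum_{k\le m}\varepsilon_ky_k\Big\|,\tag{3.2}$$
where $y_k\in\mathbb B_Z$ ranges over functions of $\varepsilon_1,\dots,\varepsilon_{k-1}$. Define convex functions by $\Psi_0:=\|\cdot\|$ and $\Psi_k(z):=\sup_{\|y\|\le2}\mathbb E\Psi_{k-1}(z+\varepsilon_1y)$. If $d$ is a centered random vector in $\mathbb B_Z$ and $d'$ is an independent copy, then
$$\mathbb E\Psi_{k-1}(z+d)\le\mathbb E\Psi_{k-1}(z+d-d')\le\Psi_k(z).$$
Hence $\tau_m(Z)\le\Psi_m(0)$, which is (3.2).

Fix such $y_k$ and an integer $J\ge1$. For each realization of the signs, choose a functional $\nu$ norming $\sum\varepsilon_ky_k$. Let $p^j_k$ be its predictions for $\delta_j:=2^{-j}$, and put $p_k^0:=0$. Then
$$\Big\|\sum_k\varepsilon_ky_k\Big\|\le2m\delta_J+\sum_{j=1}^J\sum_k\varepsilon_k(p_k^j-p_k^{j-1}),\qquad|p_k^j-p_k^{j-1}|\le6\delta_j.$$
Bound the inner sum by its maximum over all pairs of lists, after truncating the differences to $[-6\delta_j,6\delta_j]$. Each pair of lists gives a martingale. By the Azuma–Hoeffding estimate, the maximum of $Q$ such sums has expectation at most $6\delta_j\sqrt{2m\log Q}$. Therefore
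$$\tau_m(Z)\le4m\delta_J+C\sqrt{m\log\big(6m/(\eta\delta_J)\big)}\ \sum_{j=1}^J\delta_j\sqrt{D_{\delta_j}}.\tag{3.3}$$

*Step 4: conclusion.* Choose $\lambda>1$ with $\lambda(1-\theta)<\gamma$, and then $\theta'\in\,]\theta,1[$ with $\theta'-\frac12<\lambda(\theta-\frac12)$. Let $m:=\lceil N^\lambda\rceil$ and $J:=\lfloor\gamma\log_2N\rfloor$. Suppose that $D_{\delta_j}<N$ for all $j\le J$. Lemma 2.2, (3.3) and (3.1) give
$$m^\theta\le C\,mN^{-\gamma}+C\sqrt m\,(\log N)^{3/2}N^{\theta'-1/2}.$$
Both terms on the right are $o(m^\theta)$ as $N\to\infty$. This is a contradiction for $N\ge N_0$, with $N_0$ independent of $Z$. □

Finite trees are made independent by Mazur's classical argument.

**Lemma 3.1** *Let $Y$ be infinite dimensional and let $I_1,I_2,\dots$ be finite sets of levels with given widths. Assume that, for each $i$, every closed subspace of finite codimension contains a $(\Lambda_i,\eta)$-tree over $I_i$. Then $Y$ contains independent $(3\Lambda_i,\eta)$-trees over the sets $I_i$.*

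**Proof** Suppose that finitely many trees have been chosen, and let $E$ be the span of their vectors. Take finitely many unit functionals whose maximum is at least $\frac12\|\cdot\|$ on $E$. Let $Z$ be the common kernel of these functionals and of those of the chosen trees. Then $\|z\|\le3\|e+z\|$ for $e\in E$ and $z\in Z$. Choose the next tree in $Z$. Its functionals extend to $Y$ so as to vanish on $E$, with norms at most tripled. □

**Remark 3.1** From $M$ independent binary $(\Lambda,\eta)$-trees over $I$, indexed by $j=0,\dots,M-1$, one obtains an $(M\Lambda,\eta)$-tree of constant width $M$. Indeed, put $\sigma^j_k:=\mathbf 1_{\{j<\sigma_k\}}$, $\nu_\sigma:=\sum_j\nu^j_{\sigma^j}$ and $y_{k,j}(\sigma):=y^j_{k,0}(\sigma^j)$. ■

## 4 Convex Models for Normally $\omega(\cdot)$-regular Sets

We now build a $C^{1,\mu}$ mapping which, tested at each point against a suitable functional, bends upwards at every scale. As in Assouad's embedding theorem [2], nearby scales are kept in independent directions. We also use the classical shifts of the dyadic grid by one third.

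Given a positive nonincreasing sequence $(a_k)_{k\ge0}$, set $\Omega:=\sum_ka_k\omega_k$. This function is nondecreasing, and $\Omega(\lambda t)\le\lambda^2\Omega(t)$ for $\lambda\ge1$. By Lemma 2.1,
$$\Omega\ge\tfrac14a_{k+1}\,\omega\quad\text{on }[r_{k+1},r_k].\tag{4.1}$$

**Proposition 4.1** *There exist absolute constants $\eta\in\,]0,1/4]$ and $L_0\in\mathbb N$ with the following property. Let $Z$ be a Banach space and let $n\ge1$. Let the integers $k\ge k_0$ be partitioned into sets $I$, on each of which $a_k$ has a constant value $a_I$. Assume that there are reals $\Lambda_I\ge1$ and integers $L_I\ge L_0+8$ such that:*

*(i) $2^{L_I/2}\ge\Lambda_I$, $\min I\ge L_I$, and distinct elements of $I$ differ by at least $L_I$;*

*(ii) $\sum_Ia_I\Lambda_I<+\infty$;*

*(iii) for each $I$, the space $Z$ contains $3n$ $(\Lambda_I,\eta)$-trees over $I$ with widths $M_k:=32r_{k-L_0}/r_k$, and all these trees together are independent.*

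*Then there exist $G:\mathbb R^n\to Z$ of class $C^{1,\mu}$, a bounded mapping $\nu:\mathbb R^n\to Z^\star$ and a real $C_0\ge0$ such that*
$$\langle\nu(x),R_G(x,x')\rangle+C_0\|x'-x\|^2\ge\frac1{16n}\,\Omega(\|x'-x\|)\quad\text{for all }x,x'\in\mathbb R^n.\tag{4.2}$$

**Proof** In this proof, the constants $C$ are absolute.

*Step 1: one tree.* Fix a set $I$ and a tree over it, and write $L:=L_I$ and $\Lambda:=\Lambda_I$. For $k\in I$, consider the three powers of $1/2$
$$r_k,\qquad P_k:=32r_{k-L_0},\qquad\ell_k:=r_{k-L}.$$
They satisfy $32r_k\le P_k\le\ell_k/8$. The half-open dyadic intervals of these lengths are called the *steps*, *periods* and *cells* of level $k$. Each period consists of $M_k$ steps, numbered from $0$.

A real $x$ is *$k$-good* if it lies in the (half-open) middle three quarters of both its period and its cell. In that case, let $\sigma_k(x)$ be the number of its step. Otherwise put $\sigma_k(x):=M_k$. This defines a branch $\sigma(x)$.

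The function $\sigma_l(\cdot)$ is constant on the steps of level $l$, and $\ell_k\le r_l$ for $l<k$ in $I$. Hence the vectors $y_j:=y_{k,j}(\sigma(x))$ are constant on each cell of level $k$.

Fix once and for all a smooth function $\chi$ with support in $]0,1[$ and equal to $1$ on $[\frac1{16},\frac{15}{16}]$. Let $G_k:\mathbb R\to Z$ vanish on the first and last eighths of each cell. On any other period $[p,p+P_k[$, set
$$G_k(x):=\mu_k\,\chi\Big(\frac{x-p}{P_k}\Big)\int_p^x\Big(\frac1{4r_k}\int_{u-2r_k}^{u+2r_k}H(s)\,ds\Big)du,$$
where $H$ equals $y_j$ on step $j$ of this period and vanishes outside the period. Then $\|G_k\|\le C\mu_k$ and $\|G_k'\|\le C\mu_k$, and $G_k'$ is Lipschitz with constant $C\mu_k/r_k$. So, with $t:=|x'-x|$,
$$\|R_{G_k}(x,x')\|\le C\omega_k(t).\tag{4.3}$$
The construction is linear in the vectors $y_j$, and $G_k$ vanishes within distance $\ell_k/8$ of the ends of the cells. Consequently, if $|\langle z^\star,y_j\rangle|\le b$ for all the vectors of the cell of $x$, then
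$$|\langle z^\star,R_{G_k}(x,x')\rangle|\le Cb\,\omega_k(t)\quad\text{whenever }t\le\ell_k/8.\tag{4.4}$$

*Step 2: one level.* Put $\Delta_k:=\langle\nu_{\sigma(x)},R_{G_k}(x,x')\rangle$. We claim that
$$\Delta_k\ge\Big(\frac18\mathbf 1_{\{x\text{ is }k\text{-good}\}}-C\eta\Big)\omega_k(t)-C\sum_{l=L_0}^k2^{-l/2}\omega_{k-l}(t).\tag{4.5}$$

Assume first that $t\le P_k/16$. If $x$ is not $k$-good, then (4.4) applies with $b=\eta$. If $x$ is $k$-good, the cutoff equals $1$ between $x$ and $x'$. Replacing each $\langle\nu_{\sigma(x)},y_j\rangle$ by $\mathbf 1_{\{j\ge\sigma_k(x)\}}$ changes $\Delta_k$ by at most $C\eta\,\omega_k(t)$. After this replacement, $\Delta_k$ becomes
$$\mu_k\int_x^{x'}\big(g(u)-g(x)\big)du,\qquad g(u):=\min\Big(1,\frac{(u+2r_k-q)^+}{4r_k}\Big),$$
where $q$ is the left end of the step of $x$. The function $g$ is nondecreasing and has slope $1/(4r_k)$ on $[x-r_k,x+r_k]$. The last expression is thus at least $\omega_k(t)/8$, and (4.5) holds.

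Assume now that $t>P_k/16$. Then $t\ge r_{k-L_0}$, so (2.2) gives $\omega_k(t)\le2^{-L_0}\omega_{k-L_0}(t)$. If $t\le\ell_k/8$, then $|\Delta_k|\le C\omega_k(t)$ by (4.4) with $b=2$. If $t>\ell_k/8$, then (4.3), (2.2) and (i) give
$$|\Delta_k|\le C\Lambda\mu_kt\le C\Lambda2^{-L}\mu_{k-L}\,t\le C2^{-L/2}\omega_{k-L}(t).$$
In both cases (4.5) follows.

With $C$ as in (4.5), we now fix $\eta$ and $L_0$ so that $3C\eta\le\frac1{32}$ and $3C\sum_{l\ge L_0}2^{-l/2}\le\frac1{32}$.

*Step 3: summation.* Label the trees over each $I$ by $(i,s)$, with $1\le i\le n$ and $s\in\{0,\frac13,\frac23\}$. Let $G_k^{i,s}$ be the mappings given by Step 1, and let $\nu^{I,i,s}(u)$ be the functional attached to the branch $\sigma(u)$. Define
$$G(x):=\sum_{i,s}\sum_{k\ge k_0}G_k^{i,s}(x_i+s),\qquad\nu(x):=\sum_{i,s}\sum_Ia_I\,\nu^{I,i,s}(x_i+s).$$
The bounds of Step 1 and Lemma 2.1 show that $G$ is of class $C^{1,\mu}$. The mapping $\nu$ is bounded by (ii).

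Modulo a power of $1/2$, the three points $x_i+s$ are equally spaced. So at most one of them lies outside the middle three quarters of its period, and the same holds for cells. For each $k$, at least one of them is therefore $k$-good.

By independence, $\langle\nu(x),R_G(x,x')\rangle$ is the sum of the terms $a_k\Delta_k$ over $i$, $s$ and $k$. Put $t_i:=|x_i'-x_i|$. By (4.5) and the inequality $a_k\le a_{k-l}$, the contribution of the index $i$ is at least
$$\frac3{32}\sum_{k\ge k_0}a_k\omega_k(t_i)-\frac1{32}\Omega(t_i)\ge\frac1{16}\Omega(t_i)-C_0t_i^2,\qquad C_0:=\sum_{k<k_0}\frac{a_k\mu_k}{r_k}.$$
Since $\Omega(\|x'-x\|)\le n\,\Omega(\max_it_i)$, we obtain (4.2). □

**Theorem 4.1** *Let $Y$ be a Banach space, let $n\ge1$ and let $\rho$ be as in Definition 2.1. Assume one of the following:*

*(a) $Y$ is not Asplund and $\rho=\omega$;*

*(b) $Y$ is not superreflexive and $\rho=o(\omega)$;*

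*(c) $Y$ is infinite dimensional, $\mu(t)=t^\alpha$ with $0<\alpha<1$, and $\rho(t)=t^{1+\alpha}|\log t|^{-\gamma}$ with $\gamma>1-\theta(Y)$.*

*Then there is a mapping $F:\mathbb R^n\to Y$ of class $C^{1,\mu}$ with the following property. Whenever a closed set $S\subset\mathbb R^n$ is normally $O(\rho)$-regular at $\overline x$, the mapping $F$ and the set $K:=\overline{\operatorname{co}}\,F(S\cap U)$ form a convex model of $S$ at $\overline x$, for every sufficiently small open ball $U$ centered at $\overline x$.*

**Proof** Up to an equivalent norm, $Y=\mathbb R^n\times\mathbb R\times Z$, where $Z$ satisfies the same assumption as $Y$. We first verify the hypotheses of Proposition 4.1 for a sequence $(a_k)$ such that $\rho=O(\Omega)$. In each case, this last relation follows from (4.1).

(a) Take $a_k:=1$, $\Lambda_I:=4$ and $L_I:=k_0:=L_0+8$. The sets $I$ are the residue classes modulo $k_0$. Proposition 3.1(a) supplies the trees.

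(b) Take a nonincreasing sequence $a_k\to0$ of powers of $1/2$ such that $a_{k+1}\ge\sup_{0<t\le r_k}\rho(t)/\omega(t)$ for large $k$. Take $\Lambda_I:=6$ and $L_I:=k_0:=L_0+8$. The sets $I$ are obtained by splitting each finite set $\{k\ge k_0:a_k=2^{-m}\}$ into residue classes modulo $k_0$. The series in (ii) is dominated by a geometric series. Proposition 3.1(b) and Lemma 3.1 supply the trees.

(c) Here the widths $M_k$ are constant. Choose $\gamma'\in\,]1-\theta(Y),\gamma[$. Put $a_0:=1$ and $a_k:=2^{-m\gamma}$ for $2^m\le k<2^{m+1}$. For large $m$, Proposition 3.2, Lemma 3.1 and Remark 3.1 supply independent trees over subsets of these blocks, with $\Lambda_I=C2^{m\gamma'}$. Split the block of index $m$ into residue classes modulo $L_I:=L_0+8+\lceil2\log_2\Lambda_I\rceil=O(m)$. Then (i) holds if $k_0$ is a large power of $2$, and (ii) holds because $\sum_mm2^{m(\gamma'-\gamma)}<+\infty$.

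Let $G$, $\nu$ and $C_0$ be given by Proposition 4.1, and set
$$F(x):=\big(x,\|x\|^2,G(x)\big).$$
Denote by $D(x,x')$ the left-hand side of (4.2). Let $S$ be normally $O(\rho)$-regular at $\overline x$. There is $c>0$ such that, for all sufficiently small $r>0$,
$$\langle\zeta,x'-a\rangle\le cD(a,x')\quad\text{for }a,x'\in S\cap B(\overline x,2r)\text{ and unit }\zeta\in N^F(S;a).\tag{4.6}$$
Since $D(a,x)\le C\omega(\|x-a\|)$ near $\overline x$, we may also assume that $cD(a,x)\le\frac12\|x-a\|$ for $a,x\in B(\overline x,2r)$.

Let $U:=B(\overline x,r)$ and $x\in U\setminus S$. Let $a$ be a nearest point of $x$ in $S$. Then $a\in B(\overline x,2r)$, and $\zeta:=(x-a)/\|x-a\|$ belongs to $N^F(S;a)$. Define an affine function on $Y$ by
$$h(u,s,z):=\langle\zeta,u-a\rangle-c\big\langle\nu(a),z-G(a)-DG(a)(u-a)\big\rangle-cC_0\big(s-2\langle a,u\rangle+\|a\|^2\big).$$
It has a Lipschitz constant $C_1$ independent of $x$, and
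$$h(F(x'))=\langle\zeta,x'-a\rangle-cD(a,x')\quad\text{for all }x'.$$
By (4.6), $h\le0$ on $K$. On the other hand, $h(F(x))\ge\frac12d(x,S)$. Hence $d(x,S)\le2C_1\,d(F(x),K)$. □

## 5 Normally $\omega(\cdot)$-regular Sets Without Convex Model

The test sets are epigraphs of functions with corners at many scales. For $k\ge1$, put $m_k:=2+\lceil2\log_2k\rceil$ and $\delta_k:=2^{-m_k}\le k^{-2}$. Define integers by
$$i_1:=0,\qquad j_k:=i_k+m_k,\qquad i_{k+1}:=j_k+m_k,$$
so that $j_k=O(k\log k)$. In this section, $\ell_k:=r_{i_k}$ and $s_k:=r_{j_k}$. By (2.2),
$$\ell_k\ge4s_k,\qquad\frac{\mu(\ell_k)}{\ell_k}\le\delta_k\frac{\mu(s_k)}{s_k},\qquad\mu(\ell_{k+1})\le\delta_k\,\mu(s_k).\tag{5.1}$$
Let $\psi$ be the $1$-periodic function equal to $t(1-t)/2$ on $[0,1]$. Given reals $a_k\in\,]0,1]$, set
$$f(x):=\sum_{k\ge1}a_k\,s_k\,\mu(s_k)\,\psi(x/s_k),\qquad\rho_f:=\sum_{k\ge1}a_k\,\omega_{j_k}.\tag{5.2}$$

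The function $f$ is Lipschitz, and its one-sided derivatives $f'_\pm$ are obtained termwise. Since $\psi$ is $\frac12$-Lipschitz and $\psi(t)+t^2/2$ is convex, we have
$$f(x')\ge f(x)+p\,(x'-x)-\rho_f(|x'-x|)\quad\text{for all }p\in[f'_-(x),f'_+(x)].\tag{5.3}$$
The Fréchet normals to $\operatorname{epi}f$ at $(x,f(x))$ are the nonnegative multiples of the vectors $(p,-1)$, with $p$ as in (5.3). Hence $\operatorname{epi}f$ is normally $O(\rho_f)$-regular at each of its points.

**Theorem 5.1** *Assume that $\operatorname{epi}f$ has a convex model in a Banach space $Y$ at some boundary point. Then:*

*(a) $\sum_{k\le N}a_k=O(\tau_N(Y))$ as $N\to\infty$;*

*(b) if $a_k=1$ for all $k$, the space $Y$ is not Asplund.*

**Proof** Let $F:U\to Y$ and $K$ form the model. We work on a small open interval $W$ around the abscissa of the point, and constants may depend on the model. The curve $\Phi(x):=F(x,f(x))$ lies in $K$ and has one-sided derivatives
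$$\Phi'_\pm(x)=DF(x,f(x))\big(1,f'_\pm(x)\big).$$
Apply Proposition 2.1 to the normal $(f'_+(x),-1)$. We obtain functionals $\nu(x)$ with $\|\nu(x)\|\le C$ such that, for $x,x'\in W$ and $p\in\mathbb R$,
$$\big\langle\nu(x),DF(x,f(x))(1,p)\big\rangle=f'_+(x)-p,\qquad\langle\nu(x),\Phi(x')-\Phi(x)\rangle\le0.\tag{5.4}$$

*Step 1: oscillation.* Call *$k$-interval* an open dyadic interval of length $\ell_k$ whose closure lies in $W$. It contains no corner of the terms of index less than $k$ in (5.2). If two of its points are at distance at most $t\in[s_k,\ell_k]$, the values of $f'_\pm$ at these points differ by at most
$$\sum_{l<k}\mu(s_l)\frac t{s_l}+\sum_{l\ge k}\mu(s_l)\le4\mu(t),$$
by Lemma 2.1. The values of $\Phi'_\pm$ at these points thus differ by at most $C\mu(t)$.

*Step 2: children of an interval.* We claim that each $k$-interval $J$ contains an even number of $(k+1)$-intervals $J'$, its *children*, half of which are *marked*, with the following property. There are vectors $d(J')$ in the closed span $Y_0$ of $F(U)$ such that
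$$\|d(J')\|\le C,\qquad\|\text{average of the vectors }d(J')\|\le C\delta_k,\tag{5.5}$$
$$\langle\nu(x),d(J')\rangle\ge a_k\mathbf 1_{\{J'\text{ is marked}\}}-C\delta_k\quad\text{for all }x\in J'.\tag{5.6}$$

Let $x_1<\dots<x_{m+1}$ be the points of $s_k\mathbb Z\cap J$, so that $m\ge\ell_k/(2s_k)$. For $1\le i\le m$, put $A_i:=(\Phi(x_{i+1})-\Phi(x_i))/s_k$ and
$$J_i^+:=\,]x_i,x_i+\ell_{k+1}[,\qquad d(J_i^+):=\frac{\Phi'_-(x_i)-A_i}{\mu(s_k)},$$
$$J_i^-:=\,]x_{i+1}-\ell_{k+1},x_{i+1}[,\qquad d(J_i^-):=\frac{A_i-\Phi'_-(x_{i+1})}{\mu(s_k)}.$$
The marked children are the intervals $J_i^+$. The vectors are bounded by Step 1. Their sum telescopes to $(\Phi'_-(x_1)-\Phi'_-(x_{m+1}))/\mu(s_k)$, whose norm is at most $C\mu(\ell_k)/\mu(s_k)\le Cm\delta_k$ by (5.1). This proves (5.5).

Put $\varepsilon:=\mu(\ell_{k+1})$ and let $x$ belong to a child. By (5.4), $\langle\nu(x),\Phi'_+(x)\rangle=0$. Step 1 at level $k+1$ then gives
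$$|\langle\nu(x),\Phi'_\pm(u)\rangle|\le C\varepsilon\quad\text{for all }u\text{ in this child}.\tag{5.7}$$

Suppose that $x\in J_i^+$. Write
$$s_kA_i=\big(\Phi(x_{i+1})-\Phi(x)\big)+\big(\Phi(x)-\Phi(x_i)\big).$$
Applying (5.4) to the first term and (5.7) to the second, we get $\langle\nu(x),A_i\rangle\le C\varepsilon$. The jump of $f'$ at $x_i$ is at least $a_k\mu(s_k)$. So (5.4), the modulus of $DF$ and Step 1 give
$$\langle\nu(x),\Phi'_-(x_i)\rangle\ge f'_+(x)-f'_-(x_i)-C\varepsilon\ge a_k\mu(s_k)-C\varepsilon.$$

Suppose that $x\in J_i^-$. The same decomposition, with the roles of (5.4) and (5.7) exchanged, gives $\langle\nu(x),A_i\rangle\ge-C\varepsilon$. Letting $u\uparrow x_{i+1}$ in (5.7) gives $|\langle\nu(x),\Phi'_-(x_{i+1})\rangle|\le C\varepsilon$.

Since $\varepsilon\le\delta_k\mu(s_k)$, inequality (5.6) follows in both cases.

*Step 3: proof of (a).* Fix a $k_1$-interval $J_{k_1}$, with $k_1$ large. Choose successively $J_{k+1}$ uniformly at random among the children of $J_k$, and put $d_k:=d(J_{k+1})$. By (5.5), the vectors $d_k$ differ by at most $C\delta_k$ from uniformly bounded martingale differences. Since $\sum\delta_k<+\infty$,
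$$\mathbb E\Big\|\sum_{k=k_1}^Nd_k\Big\|\le C\tau_N(Y).$$
The midpoint $x$ of $J_{N+1}$ belongs to all the preceding intervals. So (5.6) gives
$$\mathbb E\Big\langle\nu(x),\sum_{k=k_1}^Nd_k\Big\rangle\ge\frac12\sum_{k=k_1}^Na_k-C.$$
As $\nu$ is bounded, (a) follows.

*Step 4: proof of (b).* Suppose that $Y$ is Asplund. The space $Y_0$ is separable, hence so is $Y_0^\star$. Let $\beta>0$. The restrictions of the functionals $\nu(x)$ to $Y_0$ are covered by countably many balls of radius $\beta$. By Baire's theorem, there is $\nu_0\in Y_0^\star$ such that the set
$$E:=\{x\in W:\|\nu(x)|_{Y_0}-\nu_0\|\le\beta\}$$
is dense in some open interval. For large $k$, this interval contains a $k$-interval, and each child of the latter meets $E$. Choose a point of $E$ in each child and average (5.6). Using (5.5), we get
$$\tfrac12-C\delta_k\le C\delta_k\|\nu_0\|+C\beta.$$
Letting $k\to\infty$ gives $\frac12\le C\beta$, with $C$ independent of $\beta$. This is false for small $\beta$. □

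We can now state the main result. Recall that $\mu$ satisfies (2.1) and that convex models are of class $C^{1,\mu}$.

**Theorem 5.2** *Let $Y$ be a Banach space and let $n\ge2$.*

*(a) The following assertions are equivalent:*

- *a closed set $S\subset\mathbb R^n$ is normally $O(\omega)$-regular at $\overline x\in S$ if and only if it has a convex model in $Y$ at $\overline x$;*
- *$Y$ is not an Asplund space.*

*(b) The following assertions are equivalent:*

- *every closed set $S\subset\mathbb R^n$ which is normally $o(\omega)$-regular at $\overline x\in S$ has a convex model in $Y$ at $\overline x$;*
- *$Y$ is not superreflexive.*

*(c) Let $Y$ be infinite dimensional, let $\mu(t)=t^\alpha$ with $0<\alpha<1$, and let $\gamma>0$. If $\gamma>1-\theta(Y)$, every closed set $S\subset\mathbb R^n$ which is normally $O(t^{1+\alpha}|\log t|^{-\gamma})$-regular at $\overline x\in S$ has a convex model in $Y$ at $\overline x$. If $\gamma<1-\theta(Y)$, this is false.*

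*In each negative case, the counterexample can be chosen independently of $Y$, and without a convex model at any boundary point.*

**Proof** The positive assertions follow from Theorem 4.1 and Proposition 2.1. For the negative ones, take $S:=\operatorname{epi}f\times\mathbb R^{n-2}$. A convex model of $S$ restricts, on a plane parallel to $\mathbb R^2\times\{0\}$, to a convex model of $\operatorname{epi}f$. So Theorem 5.1 applies, and it remains to choose the coefficients.

(a) Take $a_k:=1$. Then $\rho_f\le4\omega$ by Lemma 2.1, and Theorem 5.1(b) excludes every Asplund space.

(b) Take $a_k:=1/\log(k+2)$. Each $\omega_j(t)$ is $O(t^2)$, hence $o(\omega(t))$ by (2.1). Since $a_k\to0$, Lemma 2.1 gives $\rho_f=o(\omega)$. If a model in $Y$ exists, Theorem 5.1(a) forces $\theta(Y)=1$. By Theorem 2.1(c), $Y$ is then not superreflexive.

(c) Take $a_k:=j_k^{-\gamma}$. For $t\in[r_{i+1},r_i]$, the ratios $\omega_j(t)/\omega(t)$ decay geometrically in $|j-i|$, and $i$ is comparable to $|\log t|$ when $t$ is small. Hence, for small $t$,
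$$\rho_f(t)\le\sum_{j\ge1}j^{-\gamma}\omega_j(t)\le Ct^{1+\alpha}|\log t|^{-\gamma}.$$
If a model in $Y$ exists, Theorem 5.1(a) gives $N(N\log N)^{-\gamma}=O(\tau_N(Y))$. This implies $\gamma\ge1-\theta(Y)$. □

There is a parallel statement for functions. Call a function $\varphi$, Lipschitz near $\overline x\in\mathbb R^d$, *$O(\rho)$-semiconvex* at $\overline x$ if there are a constant $C$ and vectors $p_x$ such that
$$\varphi(x')\ge\varphi(x)+\langle p_x,x'-x\rangle-C\rho(\|x'-x\|)\quad\text{for all }x,x'\text{ near }\overline x.$$
Say that $\varphi$ *factors through $Y$* at $\overline x$ if $\varphi=g\circ F$ near $\overline x$, with $F$ of class $C^{1,\mu}$ and $g:Y\to\mathbb R$ convex and continuous.

**Corollary 5.1** *Let $d\ge1$. All $O(\omega)$-semiconvex functions on $\mathbb R^d$ factor locally through $Y$ if and only if $Y$ is not Asplund. All functions which are $O(\rho)$-semiconvex for some $\rho=o(\omega)$ do so if and only if $Y$ is not superreflexive. In the setting of Theorem 5.2(c), all $O(t^{1+\alpha}|\log t|^{-\gamma})$-semiconvex functions do so if $\gamma>1-\theta(Y)$, and some do not if $\gamma<1-\theta(Y)$.*

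**Proof** In the positive cases, take $F$ and $D$ from the proof of Theorem 4.1. For large $c$ and a small ball $U$ centered at $\overline x$,
$$\varphi(x')=\sup_{x\in U}\big(\varphi(x)+\langle p_x,x'-x\rangle-cD(x,x')\big)\quad\text{for all }x'\in U.$$
The vectors $p_x$ are bounded by the Lipschitz constant of $\varphi$. So each term is an affine function of $F(x')$, and these affine functions have a common Lipschitz constant. Their supremum is the required $g$.

In the negative cases, take $\varphi(x):=f(x_1)$, which is $O(\rho_f)$-semiconvex by (5.3). A factorization of $\varphi$ restricts to a local factorization $f=g\circ F$. Since $g$ is locally Lipschitz, the mapping $(x,s)\mapsto(F(x),s)$ and the set $\operatorname{epi}g$ form a convex model of $\operatorname{epi}f$ in $Y\times\mathbb R$. Passing from $Y$ to $Y\times\mathbb R$ preserves the Asplund property, superreflexivity and $\theta$. This contradicts the proof of Theorem 5.2. □

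**Remark 5.1** The limit condition in (2.1) cannot be dropped. If it fails, then $\omega(t)=O(t^2)$. The last part of the proof of Theorem 4.1, with $D(x,x'):=\|x'-x\|^2$, then gives convex models in $\mathbb R^{n+1}$. So among the nonzero concave moduli $\mu$, only those which correspond to prox-regularity admit an exact converse of Proposition 2.1, for $n\ge2$, in some Asplund space. ■

**Remark 5.2** Theorem 5.2(c) does not decide the borderline case $\gamma=1-\theta(Y)>0$. We have also not considered sets $S$ in infinite dimensional spaces. ■

## References

1. Adly, S., Nacry, F., Thibault, L.: Prox-regularity approach to generalized equations and image projection. ESAIM Control Optim. Calc. Var. **24**, 677–708 (2018)
2. Assouad, P.: Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France **111**, 429–448 (1983)
3. Aussel, D., Daniilidis, A., Thibault, L.: Subsmooth sets: functional characterizations and related concepts. Trans. Amer. Math. Soc. **357**, 1275–1301 (2005)
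4. Bourgain, J.: The metrical interpretation of superreflexivity in Banach spaces. Israel J. Math. **56**, 222–230 (1986)
5. Daniilidis, A., Malick, J.: Filling the gap between lower-$C^1$ and lower-$C^2$ functions. J. Convex Anal. **12**, 315–329 (2005)
6. Duda, J., Zajíček, L.: Semiconvex functions: representations as suprema of smooth functions and extensions. J. Convex Anal. **16**, 239–260 (2009)
7. Fabian, M., Habala, P., Hájek, P., Montesinos, V., Zizler, V.: Banach Space Theory. Springer, New York (2011)
8. Gfrerer, H., Mordukhovich, B.S.: Robinson stability of parametric constraint systems via variational analysis. SIAM J. Optim. **27**, 438–465 (2017)
9. James, R.C.: Some self-dual properties of normed linear spaces. Ann. of Math. Stud. **69**, 159–175 (1972)
10. Janson, S.: Minimal and maximal methods of interpolation. J. Funct. Anal. **44**, 50–73 (1981)
11. Lewis, A.S., Nicolae, A., Tian, T.: Local geometry of feasible regions via smooth paths. arXiv:2408.06984 (2024)
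12. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach. Learn. **2**, 285–318 (1988)
13. Mohammadi, A., Mordukhovich, B.S.: Variational analysis in normed spaces with applications to constrained optimization. SIAM J. Optim. **31**, 569–603 (2021)
14. Nacry, F., Nguyen, V.A.T., Venel, J.: Metric subregularity and $\omega(\cdot)$-normal regularity properties. J. Optim. Theory Appl. (2024). https://doi.org/10.1007/s10957-024-02476-5
15. Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. **20**, 326–350 (1975)
16. Rakhlin, A., Sridharan, K., Tewari, A.: Sequential complexities and uniform martingale laws of large numbers. Probab. Theory Related Fields **161**, 111–153 (2015)
17. Robinson, S.M.: Stability theory for systems of inequalities, Part II: differentiable nonlinear systems. SIAM J. Numer. Anal. **13**, 497–513 (1976)
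18. Rockafellar, R.T.: Favorable classes of Lipschitz continuous functions in subgradient optimization. IIASA Working Paper WP-81-001, Laxenburg (1981)
19. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
20. Spingarn, J.E.: Submonotone subdifferentials of Lipschitz functions. Trans. Amer. Math. Soc. **264**, 77–89 (1981)
21. Stegall, C.: The Radon–Nikodym property in conjugate Banach spaces. Trans. Amer. Math. Soc. **206**, 213–223 (1975)
22. Thibault, L.: Unilateral Variational Analysis in Banach Spaces, Parts I and II. World Scientific (2023)
23. Vial, J.-P.: Strong and weak convexity of sets and functions. Math. Oper. Res. **8**, 231–259 (1983)
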